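\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\att}{\operatorname{att}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\Bot}{\operatorname{bot}}

\begin{document}
\title{On the Decidability of Verifying\\ Floating-Point Graph Neural Networks}
\author{Claude}
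\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verification of graph neural networks (GNNs) is undecidable under exact arithmetic, and it is known to become decidable when numbers have a fixed bit width. The decidability results, however, model aggregation as a function of the multiset of messages, whereas a floating-point sum also depends on the order in which the vertices are stored. We settle the problem for GNNs on undirected graphs that sum in storage order: it is undecidable. This holds in each standard floating-point format, for one message-passing layer followed by sum pooling, without overflow, and already on trees of maximum degree three. On general graphs, undecidability persists when left-to-right summation is replaced by any fixed family of reduction trees. It is also undecidable whether a floating-point GNN is isomorphism invariant, and whether one more mantissa bit changes its decisions. In contrast, verification is decidable on graphs of maximum degree two, and so is verification against all summation orders at once.
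\end{abstract}

\section{Introduction}
Message-passing graph neural networks (GNNs) are a standard architecture for learning on graphs \citep{gilmer,xu}. In each layer, every vertex adds up the feature vectors of its neighbors and updates its own vector. A graph is then classified from the sum of the final vectors. One network processes graphs of all sizes, so a safety property such as ``no input produces an output in the set $\mathcal Y$'' quantifies over infinitely many inputs. The basic question of GNN verification is whether an algorithm can check such properties.

Under exact arithmetic the answer is negative in general \citep{sl,blmt}, although there are decidable classes \citep{blmt,blpt}. The undecidability proofs compute with numbers of unbounded size. This has motivated the study of GNNs over fixed-width arithmetic, such as fixed-point and floating-point arithmetic. In that setting, \citet{sst} prove that verification without global readout is PSPACE-complete, and \citet{csst} prove that it remains decidable, and is (co)NEXPTIME-complete, with global readout. See \citet{kl} for a survey. These results suggest that undecidability is an artifact of idealized arithmetic.

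However, these works define an aggregation as a function of a multiset. Floating-point addition is not associative, so a sum also depends on the order of its terms. A product with the adjacency matrix, or a loop over sorted adjacency lists, takes this order from the numbering of the vertices. \citet{ahkl,afhkl} point out that this can break isomorphism invariance, and they avoid the issue by sorting the summands by value. \citet{szasz} show that the summation order can defeat verifiers for feed-forward networks, but there the input space is finite and decidability is not at stake. To our knowledge, decidability has remained open for GNNs that sum in storage order. Our starting point is an idea of \citet{pph}, who study the expressive power of transformers: a floating-point sum of three suitable numbers reveals which of them was added last.

\subsection{Contributions}
We answer the following questions about floating-point GNNs on undirected graphs.
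\begin{itemize}
\item Is verification decidable when sums are evaluated from left to right in storage order?
\item Is it decidable for some other fixed reduction order, such as pairwise or blocked summation?
\end{itemize}
Both answers are negative, in every fixed format satisfying a mild condition.

We first prove undecidability for one message-passing layer followed by sum pooling, on graphs of maximum degree three, however the pooling is implemented (Theorem~\ref{thm:main}). When the pooling is also sequential, trees suffice (Theorem~\ref{thm:tree}). Each vertex holds only boundedly many bits, so numbers cannot carry the computation as they do under exact arithmetic. Instead, rounding errors let each vertex compare the storage positions of its neighbors. All these comparisons refer to one linear order, and we use them to force a matching between two arbitrarily long sequences to be order preserving. This suffices to encode Post's correspondence problem.

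We next extend undecidability to every fixed family of reduction trees (Theorem~\ref{thm:schedule}). We also locate its boundary. The problem is decidable if the sums choose their orders independently, if the maximum degree is two, or if messages travel along directed edges in one direction (Theorem~\ref{thm:decidable}). Finally, we show that isomorphism invariance and agreement between two precisions are undecidable (Theorems~\ref{thm:invariance} and~\ref{thm:precision}).

Some ingredients come from earlier work. The three-term test and the saturation of repeated addition are from \citet{pph}, although our constants differ. Numerical probes of reduction trees appear in \citet{xie}. \citet{sl} used Post's problem for GNNs under exact arithmetic. Linearly ordered data is a known source of undecidability in automata theory \citep{lazic,bojanczyk}. The graph realization lemma behind Theorem~\ref{thm:decidable} is a variant of a result of \citet{blpt}.

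\subsection{Organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:results} states the main theorems. Section~\ref{sec:discussion} treats invariance and precision. Section~\ref{sec:proofs} proves the main theorems, with the proofs of the lemmas deferred to the appendix, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\N_0$ for the nonnegative integers and $[n]$ for $\{1,\dots,n\}$. Bold letters denote vectors, and scalar operations act on them coordinate-wise.

A \emph{graph} over a finite label set $\Lambda$ is a simple undirected graph $G$ on $[n]$, for some $n\ge1$, with a labeling $\lambda:[n]\to\Lambda$. The name of a vertex is its position in memory, and $N(v)$ is the set of neighbors of $v$.

A \emph{linear set} in $\N_0^d$ consists of a base vector plus all nonnegative integer combinations of finitely many nonzero \emph{periods}. A \emph{semilinear set} is a finite union of linear sets. The semilinear sets are effectively the sets definable in Presburger arithmetic \citep{gs}. The letter-count vectors of the words of a context-free language form an effectively semilinear set \citep{parikh}. In particular, so do the finite sums of elements of a semilinear set.

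\subsection{Floating-point arithmetic}
{\bf Floating-point numbers.}
We use the model of IEEE 754 arithmetic \citep{ieee} adopted by \citet{pph}. Fix $p$ mantissa bits and $q$ exponent bits, and put $e_{\min}=2-2^{q-1}$ and $e_{\max}=2^{q-1}-1$. The set of finite floats is
\[
\F=\F_{p,q}=\{\pm k\,2^{e-p}: k,e\in\mathbb Z,\ 0\le k<2^{p+1},\ e_{\min}\le e\le e_{\max}\},
\]
and $\overline\F=\F\cup\{\pm\infty,\mathrm{NaN}\}$. We write $x^-$ and $x^+$ for the floats immediately below and above $x$. The format is fixed throughout and satisfies their condition:
\begin{condition}\label{cond}
$2\le p\le 2^{q-1}-3$.
\end{condition}
This covers half, single and double precision, bfloat16, and the 8-bit choices $(p,q)=(2,5),(3,4)$. It gives $e_{\max}\ge p+2$ and $e_{\min}\le-p-1$. We set
\[
\eps=2^{-p}.
\]

{\bf Floating-point operations.}
The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest float, with ties to even. Non-finite values follow the standard; for example, $0\otimes\infty=\mathrm{NaN}$. We write $\rho$ for ReLU, with $\rho(\mathrm{NaN})=\mathrm{NaN}$. We use the following elementary facts. Addition is commutative, is monotone in each finite argument, and satisfies $x\oplus0=x$. For $x,y\in\F$, the value $x\ominus y$ is positive if and only if $x>y$.

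{\bf Reduction trees.}
A \emph{reduction tree} on a finite set $S$ is a rooted tree with leaf set $S$ in which every internal node has two children; compare \citet{phlp}. It sums floats $(x_u)_{u\in S}$ by applying $\oplus$ at each internal node. An empty sum is zero. Among any three leaves, exactly one lies outside the subtree rooted at the lowest common ancestor of the other two. We say that this leaf is \emph{added last}. If $c$ is added last among $a,b,c$ and all other leaves carry zero, then the sum is $(x_a\oplus x_b)\oplus x_c$.

\subsection{Floating-point GNN}\label{sec:gnn}
We consider aggregate-combine-readout networks \citep{barcelo} used as graph classifiers. A \emph{floating-point GNN} $f$ consists of a finite label set $\Lambda$, an embedding $\mathbf e:\Lambda\to\F^{d_0}$, fully-connected floating-point ReLU networks $\phi_1,\dots,\phi_L$, and a set $\mathcal Y\subset\F^{d_L}$. On a graph $G$, it sets $\bh^0_v=\mathbf e(\lambda(v))$ and computes
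\begin{equation}\label{eq:gnn}
\bs_v^l=\bigoplus_{u\in N(v)}\bh_u^l,\qquad
\bg^l=\bigoplus_{u\in[n]}\bh_u^l,\qquad
\bh_v^{l+1}=\phi_{l+1}(\bh_v^l,\bs_v^l,\bg^l).
\end{equation}
It \emph{accepts} $G$ if the \emph{pooled vector} $\bg^L$ belongs to $\mathcal Y$. We call $f$ \emph{basic} if $L=1$, the network $\phi_1$ does not take $\bg^0$ as an input, and $\mathcal Y$ is a single vector. A basic GNN is thus one message-passing layer followed by sum pooling.

We consider three ways to evaluate the sums in \eqref{eq:gnn}.
\begin{itemize}
\item Under \emph{sequential execution}, every sum runs from left to right in increasing order of the vertices.
\item A \emph{schedule} is a sequence $\mathcal T=(T_n)_{n\ge1}$, where $T_n$ is a reduction tree on $[n]$. Under $\mathcal T$, a sum over $S\subset[n]$ is evaluated along $T_n$, with zeros at the leaves outside $S$. This describes multiplication by the adjacency matrix with a fixed reduction order. Sequential execution is a special case.
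\item Under \emph{free execution}, each scalar sum may use its own reduction tree, and $G$ is accepted if some choice of trees gives $\bg^L\in\mathcal Y$.
\end{itemize}
The \emph{satisfiability problem} asks whether a given GNN accepts some graph. When $\mathcal Y$ is the set of unsafe outputs, verification is the complement of this problem.

The use of an embedding table and of a set $\mathcal Y$ is only a convenience. Under Condition~\ref{cond}, every function $\F^a\to\F^b$ is computed by a fully-connected floating-point ReLU network with finite intermediate values \citep{hwang,pph}. Both can therefore be replaced by such networks, so that the inputs are arbitrary feature vectors and the output is one bit.

\section{Main results}\label{sec:results}
Our reductions start from Post's correspondence problem. A \emph{Post instance} is a finite list of pairs $(a_j,b_j)$ of nonempty words over $\{0,1\}$. It is \emph{solvable} if $a_{j_1}\cdots a_{j_r}=b_{j_1}\cdots b_{j_r}$ for some nonempty sequence of indices. Solvability is undecidable \citep{post}.

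\subsection{Verification is undecidable under sequential execution}
\begin{theorem}\label{thm:main}
From a Post instance one can compute a basic floating-point GNN $f$ with the following properties under sequential execution.
\begin{enumerate}
\item $f$ accepts some graph if and only if the instance is solvable.
\item Every accepted graph has maximum degree three.
\item All values computed by $f$ are finite, on every input graph.
\end{enumerate}
The set of accepted graphs does not change if the pooled vector is computed along arbitrary reduction trees, or exactly.
\end{theorem}
Hence satisfiability is undecidable, with or without a promise that the degrees are at most three. In particular, no computable function of a network bounds the size of its smallest accepted graph. A search for counterexamples of bounded size cannot be made complete.

The accepted graphs contain a path that spells a candidate solution. The odd positions carry the word $a_{j_1}\cdots a_{j_r}$ and the even positions carry $b_{j_1}\cdots b_{j_r}$, both padded with blanks. Corresponding letters of the two words can be arbitrarily far apart, so additional vertices match them up. Counting neighbors ensures only that this matching is a bijection. Rounding errors supply the rest: they force the odd positions, and separately the even positions, to be stored in increasing order, and they compare each matched pair. We show that the $j$-th letter of one word must then be matched with the $j$-th letter of the other. The proof is in Section~\ref{sec:pfmain}.

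The matching creates cycles in the graph. If the pooling is sequential, its rounding errors can take over the role of the matching.
\begin{theorem}\label{thm:tree}
From a Post instance one can compute a basic floating-point GNN that, under sequential execution, has properties 1--3 of Theorem~\ref{thm:main} and accepts only trees.
\end{theorem}
The proof, in Section~\ref{sec:pftree}, uses the change of spacing at a power of two to make three running sums behave as a finite automaton.

\subsection{No fixed reduction order restores decidability}
Parallel implementations use pairwise, blocked or strided reductions, which may depend on $n$. One reduction covers all schedules simultaneously.
\begin{theorem}\label{thm:schedule}
From a Post instance one can compute a basic floating-point GNN $f$ such that, for every schedule $\mathcal T$, the network $f$ accepts some graph under $\mathcal T$ if and only if the instance is solvable.
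\end{theorem}
We add one vertex that is adjacent to all relevant vertices, and we rank the other vertices by how late they meet it in $T_n$. The three-term test compares these ranks, and every large binary tree has a leaf from which there are many distinct ranks. The proof is in Section~\ref{sec:pfschedule}.

\subsection{Verification against all orders is decidable}
\begin{theorem}\label{thm:decidable}
Satisfiability is decidable in each of the following settings:
\begin{enumerate}
\item[(i)] floating-point GNNs under free execution;
\item[(ii)] floating-point GNNs under sequential execution, on graphs of maximum degree at most two;
\item[(iii)] floating-point GNNs under sequential execution, on directed graphs, where $N(v)$ is the set of out-neighbors of $v$;
\item[(iv)] basic GNNs evaluated in exact arithmetic, on graphs with a given bound on the degree.
\end{enumerate}
\end{theorem}
By (i), one can decide whether a network is safe under all summation orders at once, although one cannot decide whether it is safe under any particular schedule. By (ii), the degree bound in Theorems~\ref{thm:main} and~\ref{thm:tree} is optimal. Part (iii) concerns the input graphs of \citet{sst} and \citet{csst}, and shows that our results do not conflict with their decidability theorems. Part (iv) shows that, for basic networks on graphs of maximum degree three, rounding is what causes undecidability. The proof is in Section~\ref{sec:pfdecidable}.

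\section{Discussions}\label{sec:discussion}
\subsection{Isomorphism invariance of floating-point GNNs}
Call a GNN \emph{isomorphism invariant} if renaming the vertices of a graph never changes whether it is accepted. Every GNN has this property under exact arithmetic. Under floating-point arithmetic, one might hope to certify it for a given network.
\begin{theorem}\label{thm:invariance}
It is undecidable whether a basic floating-point GNN is isomorphism invariant under sequential execution.
\end{theorem}
Invariance can be enforced by design, for instance by sorting the summands as in \citet{ahkl}, but no algorithm can always tell whether this is needed. The proof is in Appendix~\ref{app:consequences}.

\subsection{Effects of precision}
A network is often deployed in a format with fewer bits than the one in which it was developed. Whether this changes its decisions is undecidable even if every parameter is exactly representable in the smaller format.
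\begin{theorem}\label{thm:precision}
Fix $p'>p$ and $q'\ge q$. It is undecidable whether a basic GNN with parameters in $\F_{p,q}$ accepts the same graphs under sequential execution in $\F_{p,q}$ and in $\F_{p',q'}$. The same holds with exact arithmetic in place of $\F_{p',q'}$.
\end{theorem}
The proof is also in Appendix~\ref{app:consequences}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
We first show that a basic GNN can enforce local rules that refer to the storage order. We then encode a Post instance by such rules.

The following lemma collects the arithmetic that we need. Part (a) is our version of the three-term test of \citet{pph}, and part (c) is a form of their saturation property. It is proved in Appendix~\ref{app:arith}.
\begin{lemma}\label{lem:arith}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the nonzero summands of a sum are $\eps^2,\eps^2,\eps^-$. The sum is $\eps^{++}$ if $\eps^-$ is added last among them, and it is $\eps^+$ otherwise.
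\item[(b)] Along any reduction tree, a sum of zeros and $k$ copies of $\eps$ is $0$ if $k=0$, is $\eps$ if $k=1$, and is at least $2\eps$ if $k\ge2$.
\item[(c)] If $2^e,2^{e+p+1}\in\F$, then a left-to-right sum of floats in $[-2^e,2^e]$ lies in $[-2^{e+p+1},2^{e+p+1}]$.
\end{enumerate}
\end{lemma}

All our networks have the following form.
\begin{definition}
A \emph{checker} consists of a finite label set $\Lambda$, a finite set of \emph{channels}, a target $\by\in\F^t$, and the following data for each label $\lambda$: a vector $\bz(\lambda)\in\F^t$ with entries in $[-2,2]$ and, for each channel $\kappa$, a message $m_\kappa(\lambda)\in\F\cap[0,\eps]$ and a closed interval $I_\kappa(\lambda)$ with endpoints in $\F\cap[0,2]$. Its conditions on a graph are
\begin{itemize}
\item[\rm(C1)] $\bigoplus_{u\in N(v)}m_\kappa(\lambda(u))\in I_\kappa(\lambda(v))$ for every vertex $v$ and channel $\kappa$;
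\item[\rm(C2)] $\bigoplus_{v\in[n]}\bz(\lambda(v))=\by$.
\end{itemize}
\end{definition}
\begin{lemma}\label{lem:checker}
From a checker one can compute a basic GNN whose sums include those in {\rm(C1)} and {\rm(C2)}, with the following properties. For any choice of reduction trees, it accepts if and only if all $\bs_v^0$ are finite and {\rm(C1)} and {\rm(C2)} hold. If $\bs_v^0$ is a left-to-right sum, then it is finite and the message sums at $v$ lie in $[0,2]$. Under sequential execution, all computed values are finite.
\end{lemma}
The proof is in Appendix~\ref{app:checker}.

\begin{definition}
A \emph{rule system} consists of a finite set of colors, a subset of \emph{start colors}, and a set of rules $(c,D)$, where $c$ is a color and $D$ is a tuple of at most three distinct colors. In a graph labeled by rules, a vertex with label $(c,D)$ has color $c$. The graph is \emph{well formed} if
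\begin{itemize}
\item[\rm(W1)] for every vertex with label $(c,D)$, the colors of its neighbors are the entries of $D$, each occurring once;
\item[\rm(W2)] exactly one vertex has a start color.
\end{itemize}
For a vertex $v$ of degree three in such a graph, let $v^1,v^2,v^3$ be its neighbors in the order given by $D$. A well-formed graph is a \emph{model} if $\max\{v^1,v^2\}<v^3$ for all such $v$. It is a \emph{weak model} if some real-valued function $\eta$ on its vertices satisfies $\eta(v^2)<\eta(v^3)$ for all such $v$.
\end{definition}
Every model is a weak model, with $\eta(v)=v$.

{\bf From rules to a network.}
Given a rule system, we define a checker whose labels are the rules. There is one channel for each color and one for each triple that occurs in a rule. For a label $\lambda=(c,D)$, we choose the following data.
\begin{itemize}
\item On a color channel $c'$, the message is $\eps$ if $c=c'$ and $0$ otherwise. The interval is $\{\eps\}$ if $c'$ occurs in $D$ and $\{0\}$ otherwise.
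\item On a triple channel $(c_1,c_2,c_3)$, the message is $\eps^2$ if $c\in\{c_1,c_2\}$, is $\eps^-$ if $c=c_3$, and is $0$ otherwise. The interval is $\{\eps^{++}\}$ if $D=(c_1,c_2,c_3)$ and $[0,2]$ otherwise.
\item The vector $\bz(\lambda)$ has one entry, which is $\eps$ if $c$ is a start color and $0$ otherwise. The target is $\eps$.
\end{itemize}
By Lemma~\ref{lem:arith}(b), condition (C1) on the color channels is equivalent to (W1), and (C2) is equivalent to (W2). Assume (W1) and sequential execution. By Lemma~\ref{lem:arith}(a), a vertex $v$ of degree three satisfies (C1) on its own triple channel if and only if $v^3$ is its largest neighbor. The conditions with interval $[0,2]$ always hold. Therefore the GNN of Lemma~\ref{lem:checker} \emph{accepts exactly the models of the rule system}, and it computes only finite values.

This network uses pooling only to test that nonnegative numbers are all zero and that $\eps$ occurs exactly once; see Appendix~\ref{app:checker}. Both tests give the same answer along any reduction tree and under exact summation. It remains to construct a rule system that has a model if and only if a given Post instance is solvable.

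{\bf Words and states.}
For each pair $(a_j,b_j)$, pad the shorter word with blanks $\#$ until the lengths agree. Interleave the two words, starting with $a_j$, and call the result $c_j$. Consider the regular language
\[
\mathcal W=\#\#\#\#\,\{c_1,c_2,\dots\}^+ .
\]
We call $0$ and $1$ \emph{letters}. For $w\in\mathcal W$, let $\Top(w)$ and $\Bot(w)$ be the words formed by the letters at the odd and at the even positions, respectively. The instance is solvable if and only if $\Top(w)=\Bot(w)$ for some $w\in\mathcal W$.

Fix a deterministic finite automaton for $\mathcal W$. The \emph{state} of position $i$ in $w\in\mathcal W$ is the tuple that records
\begin{itemize}
\item the symbol $w_i$ and the state of the automaton after reading $w_1\cdots w_i$;
\item the \emph{phase} $i\bmod6$ and the \emph{counter} $\min\{i,5\}$;
\item the parities of the numbers of letters at the odd and at the even positions up to $i$;
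\item a flag that is set if $i$ is the last position.
\end{itemize}
Apart from its flag, the state of a position is determined by its symbol and the state of the previous position, if any. For tuples of this format, write $\tau\to\tau'$ if $\tau$ is not flagged and $\tau'$ arises from $\tau$ by this update. Call a tuple \emph{initial} if it arises by reading one symbol from the empty word, and \emph{final} if it is flagged and its automaton state is accepting. The walks from initial to final tuples are then exactly the state sequences of the words of $\mathcal W$. Let $\mathcal Q$ be the finite, computable set of tuples on such walks. Initial states have no predecessor, and final states have no successor.

{\bf The rule system $\mathcal R$.}
The colors are the states in $\mathcal Q$, four \emph{tester} colors $(\ell,r)\in\{0,1\}^2$, and a color $\leaf$. The start colors are the initial states. Put $\att(\tau)=\leaf$ if the symbol of $\tau$ is $\#$. Otherwise put $\att(\tau)=(\ell,r)$, where $\ell$ is its letter and $r$ is the recorded parity for its own side, odd or even. Thus the $j$-th letter of either side has $r=j\bmod2$. There are three kinds of rules.
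\begin{itemize}
\item \emph{Path rules} are $(\tau,(\att(\tau),\tau',\tau''))$ for all $\tau'\to\tau\to\tau''$ in $\mathcal Q$. The entry $\tau'$ is omitted if $\tau$ is initial, and $\tau''$ is omitted if $\tau$ is final.
\item \emph{Tester rules} are defined for all $\tau$ of odd phase and $\tau'$ of even phase with $\att(\tau)=\att(\tau')=(\ell,r)$. The rule is $((\ell,1),(\leaf,\tau,\tau'))$ if $r=1$, and $((\ell,0),(\leaf,\tau',\tau))$ if $r=0$.
\item \emph{Leaf rules} are $(\leaf,(c))$ for all colors $c\ne\leaf$.
\end{itemize}
For later use, let $\mathcal R'$ be the variant with no tester colors or tester rules, in which $\att(\tau)=\leaf$ for every $\tau$. The next two lemmas are proved in Appendices~\ref{app:path} and~\ref{app:rigid}.

\begin{lemma}\label{lem:path}
Every well-formed graph for $\mathcal R$ or $\mathcal R'$ contains a path $v_1,\dots,v_M$ whose colors form the state sequence of some $w\in\mathcal W$. In particular, it has a vertex of degree three. If the graph is a weak model with function $\eta$, then this path contains all vertices with colors in $\mathcal Q$, and $\eta(v_i)<\eta(v_{i+2})$ for all $i\in[M-2]$.
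\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $\xi_1<\dots<\xi_k$ and $\zeta_1<\dots<\zeta_k$ be real numbers, and let $\sigma$ be a permutation of $[k]$ with $\sigma(j)\equiv j\pmod2$. Suppose that $\xi_j<\zeta_{\sigma(j)}$ for odd $j$ and $\xi_j>\zeta_{\sigma(j)}$ for even $j$. Then $\sigma$ is the identity.
\end{lemma}

{\bf A weak model of $\mathcal R$ gives a solution.}
Take the path and the word $w$ from Lemma~\ref{lem:path}. Let $x_1,\dots,x_k$ and $y_1,\dots,y_{k'}$ be the path vertices carrying the letters of $\Top(w)$ and $\Bot(w)$, in path order. The function $\eta$ increases along each of these two sequences.

By (W1), each of these vertices has exactly one tester neighbor, and each tester is adjacent to exactly one $x_j$ and exactly one $y_{j'}$. Hence $k=k'$, and the testers match $x_j$ with $y_{\sigma(j)}$ for a permutation $\sigma$. Matched vertices have the same value of $\att$. They therefore carry the same letter, and $\sigma(j)\equiv j\pmod2$. The tester rules give $\eta(x_j)<\eta(y_{\sigma(j)})$ for odd $j$, and the reverse inequality for even $j$. By Lemma~\ref{lem:rigid}, $\sigma$ is the identity. Thus $\Top(w)=\Bot(w)$.

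{\bf A solution gives a model of $\mathcal R$.}
Let $w\in\mathcal W$ satisfy $\Top(w)=\Bot(w)$. Take a path $v_1,\dots,v_M$ colored by the states of $w$, with letter vertices $x_1,\dots,x_k$ and $y_1,\dots,y_k$ as above. For each $j$, add a tester of the required color adjacent to $x_j$ and $y_j$. Attach a new leaf to each tester and to each blank path vertex. Label every vertex by the rule that describes its neighborhood. The resulting graph is well formed.

Cut the sequence $v_5,v_7,\dots$ after each $x_j$, obtaining blocks $X_1,\dots,X_{k+1}$. Cut $v_6,v_8,\dots$ after each $y_j$, obtaining $Y_1,\dots,Y_{k+1}$. The last blocks may be empty. Number the vertices in the order
\begin{equation}\label{eq:order}
\text{(vertices off the path)},\quad v_1,v_2,v_3,v_4,\quad X_1,Y_1,\quad Y_2,X_2,\quad X_3,Y_3,\quad\dots,
\end{equation}
where $X_j$ precedes $Y_j$ exactly when $j$ is odd. Then $v_i<v_{i+2}$ for all $i$, and each path vertex is larger than each vertex off the path. Moreover, $x_j<y_j$ exactly when $j$ is odd. These inequalities make the graph a model, and Theorem~\ref{thm:main} follows.\qed

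\subsection{Proof of Theorem~\ref{thm:tree}}\label{sec:pftree}
By Lemma~\ref{lem:path}, a model of $\mathcal R'$ is a path with one leaf attached to each vertex. It is therefore a tree of maximum degree three. We take the checker for $\mathcal R'$ from Section~\ref{sec:pfmain} and append four coordinates to $\bz$ and to the target. Every accepted graph is still a model of $\mathcal R'$, and all values are finite by Lemma~\ref{lem:checker}.

The first new coordinate is $\eps^2$ for states with counter $1$ or $2$, is $\eps^-$ for states with counter $4$, and is $0$ for all other colors. Its target is $\eps^{++}$. By Lemma~\ref{lem:arith}(a), a model meets this target if and only if $\max\{v_1,v_2\}<v_4$. In a model, $v_i<v_{i+2}$ and the first four positions are blank. So if the target is met, then $v_1$ is stored before all letter vertices.

For the other three coordinates, put $\alpha=5\eps/8$ and $\beta=3\eps/8$. Both are floats, since $p\ge2$ and $e_{\min}\le-p-1$. From $1^-=1-\eps/2$ and $1^+=1+\eps$ we obtain
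\begin{equation}\label{eq:automaton}
1^-\oplus\alpha=1,\qquad 1\ominus\beta=1^-,\qquad 1\oplus\alpha=1^+,\qquad 1^+\ominus\beta=1^+ .
\end{equation}
The target for these coordinates is $(1,1,1^-)$, and their values are as follows. Here ``top'' and ``bottom'' refer to odd and even phase.
\begin{center}
\begin{tabular}{l|ccc}
color & $A_0$ & $A_1$ & $A_*$\\\hline
initial state & $1$ & $1$ & $1^-$\\
top letter $0$ & $-\beta$ & $0$ & $\alpha$\\
top letter $1$ & $0$ & $-\beta$ & $\alpha$\\
bottom letter $0$ & $\alpha$ & $0$ & $-\beta$\\
bottom letter $1$ & $0$ & $\alpha$ & $-\beta$\\
any other color & $0$ & $0$ & $0$
\end{tabular}
\end{center}

Consider a model in which $v_1$ precedes all letter vertices, and follow the running sums $(A_0,A_1,A_*)$. After $v_1$ they equal $(1,1,1^-)$, which we call \emph{idle}. All later summands lie in $\{-\beta,0,\alpha\}$. By monotonicity and the last identity in \eqref{eq:automaton}, a running sum that reaches $1^+$ never falls below $1^+$, so the target is missed. We call this \emph{failure}.

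When the sums are idle, a bottom letter $\ell$ makes $A_\ell=1^+$, which is failure. A top letter $\ell$ makes $A_\ell=1^-$ and $A_*=1$, and leaves $A_{1-\ell}=1$. From there, any top letter makes $A_*=1^+$, the bottom letter $1-\ell$ makes $A_{1-\ell}=1^+$, and the bottom letter $\ell$ returns the sums to idle. Hence the target is met if and only if the letter vertices, in storage order, split into consecutive pairs of a top letter and an equal bottom letter.

The letters of each side are stored in path order, so an accepted graph satisfies $\Top(w)=\Bot(w)$. Conversely, given such a $w$, build its path with one leaf at each vertex. Number the vertices as in \eqref{eq:order}, but with $X_j$ before $Y_j$ for every $j$. This is a model of $\mathcal R'$ that meets all targets.\qed

\subsection{Proof of Theorem~\ref{thm:schedule}}\label{sec:pfschedule}
We modify the checker for $\mathcal R$. Add two labels, $\hub$ and $\pad$, each with a color of the same name and a color channel. Messages on color channels are defined as before. We make three further changes.
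\begin{itemize}
\item A rule label has interval $\{\eps\}$ on channel $\hub$ and $\{0\}$ on channel $\pad$. The two new labels have interval $[0,2]$ on every channel.
\item On a triple channel $(c_1,c_2,c_3)$, the message is now $\eps^2$ for the colors $\hub$ and $c_2$, is $\eps^-$ for $c_3$, and is $0$ otherwise.
\item The vector $\bz$ has a second entry, which is $\eps$ for $\hub$ and $0$ otherwise. The new colors are not start colors, and the target is $(\eps,\eps)$.
\end{itemize}
Let $f$ be the GNN given by Lemma~\ref{lem:checker}, and fix a schedule $(T_n)$. For leaves $o$ and $u$ of $T_n$, let $\eta_o(u)$ be the distance from $o$ to the lowest common ancestor of $o$ and $u$. For distinct leaves $o,u,u'$, the definition of ``added last'' gives
\begin{equation}\label{eq:rank}
u'\text{ is added last among }o,u,u'\quad\Longleftrightarrow\quad\eta_o(u)<\eta_o(u').
\end{equation}

Suppose that $f$ accepts a graph on $[n]$. By Lemma~\ref{lem:arith}(b), there is exactly one vertex $o$ labeled $\hub$. Moreover, the vertices labeled by rules are all adjacent to $o$ and induce a well-formed graph. Let $v$ have degree three in this induced graph. By Lemma~\ref{lem:arith}(a), $v^3$ is added last among $o,v^2,v^3$. By \eqref{eq:rank}, the induced graph is a weak model with function $\eta_o$. As shown in Section~\ref{sec:pfmain}, the instance is solvable.

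Conversely, suppose that the instance is solvable, and take a model of $\mathcal R$ on $[k]$. Let $n=2^k$. The tree $T_n$ has a leaf $o$ of depth at least $k$. For each $i\in[k]$, choose a leaf $u_i$ with $\eta_o(u_i)=i$. Copy the model onto $u_1,\dots,u_k$, label $o$ by $\hub$, and join $o$ to every $u_i$. Label the remaining vertices by $\pad$ and leave them isolated.

Any sum along $T_n$ that is supported on $o,u_1,\dots,u_k$ equals the left-to-right sum in this order. By Lemma~\ref{lem:checker}, all $\bs_v^0$ are finite and all conditions with interval $[0,2]$ hold. The other conditions on the color channels, and (C2), hold by construction. The remaining triple conditions follow from $v^2<v^3$ in the model, \eqref{eq:rank}, and Lemma~\ref{lem:arith}(a). Hence $f$ accepts.\qed

\subsection{Proof of Theorem~\ref{thm:decidable}}\label{sec:pfdecidable}
We use the following lemma. It is a variant of the decidability theorem of \citet{blpt} for separate local and global Presburger constraints, and we do not claim it as new. Appendix~\ref{app:realize} gives a direct proof of the form needed here.
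\begin{lemma}\label{lem:realize}
Given a finite set $\Theta$ of types and semilinear sets $\mathcal S\subset\N_0^\Theta$ and $\mathcal L_\theta\subset\N_0^\Theta$ for $\theta\in\Theta$, it is decidable whether some graph has an assignment of types to its vertices such that the vector of type counts lies in $\mathcal S$ and, for each vertex of type $\theta$, the vector of type counts of its neighbors lies in $\mathcal L_\theta$.
\end{lemma}

For (i)--(iii), we try each of the finitely many tuples $(\bg^0,\dots,\bg^L)$ over $\overline\F$ with $\bg^L\in\mathcal Y$. A \emph{type} is a tuple $(\lambda,\bh^0,\dots,\bh^L,\bs^0,\dots,\bs^{L-1})$ with $\bh^0=\mathbf e(\lambda)$ and $\bh^{l+1}=\phi_{l+1}(\bh^l,\bs^l,\bg^l)$ for all $l<L$. The set $\Theta$ of types is finite. By induction on the layers, an execution with these global sums is the same as an assignment of types to the vertices under which every claimed sum is obtained by adding the claimed summands.

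(i) Fix a map $x:\Theta\to\overline\F$. Consider the grammar with nonterminals $\overline\F$ and terminals $\Theta$, and with productions $a\to bc$ whenever $a=b\oplus c$ and $x(\theta)\to\theta$ for $\theta\in\Theta$. Its derivation trees from $a$ are the reduction trees with value $a$. By Parikh's theorem, the vectors of type counts from which $a$ can be obtained form an effectively semilinear set; we add the zero vector when $a=0$. Under free execution the scalar sums choose their trees independently. Intersecting over layers and coordinates therefore gives the sets $\mathcal S$ and $\mathcal L_\theta$, and Lemma~\ref{lem:realize} applies.

(ii) A sum of at most two floats does not depend on their order. So the local constraints are finite sets $\mathcal L_\theta$, and they are unaffected by renaming vertices. The words $\theta_1\cdots\theta_n$ that produce the claimed global sums form a regular language, because the running sums take finitely many values. Let $\mathcal S$ be its set of count vectors. A graph with counts in $\mathcal S$ can be renumbered so that its types spell a word of this language. Lemma~\ref{lem:realize} applies again.

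(iii) The out-neighborhoods can be chosen independently. A word $\theta_1\cdots\theta_n$ comes from an accepted graph if and only if it produces the claimed global sums and, for each position $i$, some admissible set of positions produces the local sums claimed by $\theta_i$. Each of these sums is computed by a finite automaton, so the condition is expressible in monadic second-order logic on words. Its satisfiability is decidable \citep{buchi}.

(iv) With bounded degree, $(\lambda(v),\bs_v^0,\bh_v^1)$ ranges over a finite computable set, which we take as $\Theta$. The sets $\mathcal L_\theta$ are finite. Acceptance is a system of rational linear equations in the type counts, so it defines a semilinear set $\mathcal S$. Lemma~\ref{lem:realize} applies once more.\qed

\section{Conclusion}\label{sec:conclusion}
A fixed bit width does not by itself make the verification of GNNs decidable. Rounding errors reveal the order in which the vertices are stored, and with this information one message-passing layer and sum pooling can check solutions of Post's correspondence problem. This holds for every fixed family of reduction trees, and for sequential summation it holds on trees of maximum degree three. A verifier regains decidability by checking the stronger property of safety under all summation orders. Our reductions use pooling to ensure that a start vertex is unique, and we do not know whether undecidability persists with max pooling alone.

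\appendix
\section{Proofs}

\subsection{Proofs of Theorems~\ref{thm:invariance} and~\ref{thm:precision}}\label{app:consequences}
Let $f$ be the network of Theorem~\ref{thm:main}, which accepts exactly the models of $\mathcal R$.

If the Post instance is unsolvable, then $f$ accepts nothing and is isomorphism invariant. Otherwise, take a model. By Lemma~\ref{lem:path}, it has a vertex $v$ of degree three. Exchanging the names of $v^2$ and $v^3$ gives an isomorphic graph that is not a model. Thus $f$ is invariant if and only if the instance is unsolvable. This proves Theorem~\ref{thm:invariance}.

For Theorem~\ref{thm:precision}, it suffices to show that $f$ accepts no graph in $\F_{p',q'}$ or in exact arithmetic. In both cases acceptance still implies (C1) and (C2), by the argument of Appendix~\ref{app:checker}, and Lemma~\ref{lem:arith}(b) still holds. An accepted graph would therefore be well formed and have a vertex of degree three. On its own triple channel, this vertex adds $\eps^2$, $\eps^2$ and $\eps-\eps^2/2$. The possible results of the two additions are $2\eps^2$, $\eps+\eps^2/2$ and $\eps+3\eps^2/2$, and all are representable with $p+1$ mantissa bits. So the sum is exactly $\eps+3\eps^2/2$ in every order. Condition (C1) requires $\eps+2\eps^2$, a contradiction.\qed

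\subsection{Proof of Lemma~\ref{lem:arith}}\label{app:arith}
(a) Since $e_{\min}\le-p-1$, we have $\eps^2\in\F$ and
\[
\eps^-=\eps-\eps^2/2,\qquad\eps^+=\eps+\eps^2,\qquad\eps^{++}=\eps+2\eps^2 .
\]
The last mantissa bit is zero for $\eps$ and $\eps^{++}$, and it is one for $\eps^+$. The number $2\eps^2+\eps^-$ is the midpoint of $\eps^+$ and $\eps^{++}$, so $(\eps^2\oplus\eps^2)\oplus\eps^-=\eps^{++}$. The number $\eps^-+\eps^2$ is the midpoint of $\eps$ and $\eps^+$, so $(\eps^-\oplus\eps^2)\oplus\eps^2=\eps\oplus\eps^2=\eps^+$.

(b) The cases $k\le1$ follow from $x\oplus0=x$. If $k\ge2$, replace all but two copies of $\eps$ by zero. This does not increase the sum, and the new sum is $2\eps$.

(c) Put $B=2^{e+p+1}$. The number $B+2^e$ is the midpoint of $B$ and $B^+$, so $B\oplus2^e=B$. By monotonicity and induction, no partial sum exceeds $B$. The lower bound is symmetric.\qed

\subsection{Proof of Lemma~\ref{lem:checker}}\label{app:checker}
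Let $\bfm(\lambda)$, $\mathbf a(\lambda)$ and $\mathbf b(\lambda)$ list the messages, the left endpoints and the right endpoints of the intervals of $\lambda$. Use the embedding $\mathbf e(\lambda)=(\bfm(\lambda),\mathbf a(\lambda),\mathbf b(\lambda),\bz(\lambda))$. The first block $\widehat\bfm_v$ of $\bs_v^0$ consists of the sums in (C1). With $\mathbf a,\mathbf b,\bz$ read from $\bh_v^0$, define
\[
\bh_v^1=\big(\rho(\widehat\bfm_v\ominus\mathbf b),\ \rho(\mathbf a\ominus\widehat\bfm_v),\ \rho(\bz)\ominus\rho(-\bz)\big),\qquad
\mathcal Y=\{(\mathbf 0,\mathbf 0,\by)\}.
\]
On finite inputs, this map is computed by a fully-connected network with one hidden layer, weights in $\{0,\pm1\}$ and zero biases, since the zero weights contribute exact zeros. Each input coordinate has weight zero in some hidden unit. Hence a non-finite entry of $\bs_v^0$ produces NaN, which reaches the pooled vector, and the graph is rejected.

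Now suppose that all $\bs_v^0$ are finite. The first two blocks of $\bh_v^1$ are nonnegative, and they vanish if and only if (C1) holds at $v$. Along any tree, a sum of nonnegative floats is at least each of its summands. So the first two pooled blocks vanish if and only if (C1) holds everywhere. The third block of $\bh_v^1$ is $\bz(\lambda(v))$, so the third pooled block is $\by$ if and only if (C2) holds.

Finally, we apply Lemma~\ref{lem:arith}(c), using $2^{p+2}\in\F$. All embedding entries lie in $[-2,2]$, so their left-to-right sums are finite. Messages lie in $[0,\eps]$, so their left-to-right sums lie in $[0,2]$. Under sequential execution all entries of $\bh_v^1$ therefore lie in $[-2,2]$, and the pooled sums are finite too.\qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}
Consider the vertices with colors in $\mathcal Q$. By (W1), each of them that is not final has exactly one neighbor whose phase is larger by one modulo $6$. Call it the successor. Each that is not initial has exactly one neighbor whose phase is smaller by one. Call it the predecessor. There are no other edges among these vertices. Since $1\not\equiv-1\pmod6$, a vertex $u'$ is the successor of $u$ if and only if $u$ is the predecessor of $u'$, and their colors are then related by $\to$.

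These vertices therefore split into directed cycles and directed paths, and each path runs from an initial to a final state. By (W2) there is exactly one path. Its colors form the state sequence of a word of $\mathcal W$. It has at least six vertices, and its inner vertices have degree three.

In a weak model, $\eta$ is smaller at the predecessor than at the successor of every vertex that has both. This gives $\eta(v_i)<\eta(v_{i+2})$. It also excludes cycles, because two steps forward from a vertex maximizing $\eta$ on a cycle would give a larger value.\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Let $\mathcal U$ be the set of pairs $(i,j)\in[k]^2$ with $i$ even and $j$ odd, and let $\mathcal P\subset\mathcal U$ consist of the pairs with $i<j$. The map $(i,j)\mapsto(\sigma(i),\sigma(j))$ permutes $\mathcal U$. For $(i,j)\in\mathcal P$ we have
\[
\zeta_{\sigma(i)}<\xi_i<\xi_j<\zeta_{\sigma(j)},
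\]
so $\sigma(i)<\sigma(j)$. Thus the map sends the finite set $\mathcal P$ injectively into itself, and hence onto itself. It then also preserves $\mathcal U\setminus\mathcal P$. In other words, $\sigma$ preserves the relative order of any two indices of opposite parity. In particular, $\sigma(j)<\sigma(j+1)$ for all $j<k$, so $\sigma$ is the identity.\qed

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}
Remove the zero vector from $\mathcal S$, and write each $\mathcal L_\theta$ as a finite union of linear sets. A \emph{mode} is a type $\theta$ together with one of these linear sets. We consider multigraphs whose vertices have modes. Loops are allowed and contribute two half-edges. Such a multigraph is \emph{valid} if its type counts lie in $\mathcal S$ and, at each vertex, the type counts at the far ends of its half-edges lie in its linear set. We must decide whether a valid simple graph exists.

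Let $K$ be a finite set of vertices with prescribed modes. A \emph{$K$-solution} is a valid multigraph that contains $K$ and has no loop or parallel edge at a vertex of $K$. Its \emph{statistics} are the numbers $n_\mu$ of vertices of mode $\mu$ outside $K$, and the numbers $e_{\mu\nu}$ of edges between modes $\mu$ and $\nu$ with no endpoint in $K$.

{\bf The statistics of $K$-solutions form an effectively semilinear set.}
Fix one of the finitely many simple graphs on $K$. For a mode $\mu$ and a set $A\subset K$, consider the outside vertices of mode $\mu$ whose neighborhood in $K$ is $A$. Record their number, and the total number of their remaining half-edges toward each mode. The possible records for one such vertex form a semilinear set, so their finite sums do too. The remaining half-edges can be paired into edges if and only if the total from $\mu$ to $\nu$ equals the total from $\nu$ to $\mu$, and each total from $\mu$ to $\mu$ is even. These conditions, the constraints at the vertices of $K$, and membership in $\mathcal S$ are Presburger conditions on the records. The statistics are linear functions of the records.

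{\bf The algorithm.}
A call takes $K$ and a set $Z$ of statistics, and the first call has $K=Z=\emptyset$. Compute the set $\mathcal A$ of statistic vectors of $K$-solutions that vanish on $Z$.
\begin{itemize}
\item If $\mathcal A$ is empty, answer no.
\item Otherwise, answer yes if $Z$ contains all statistics, or if the minimum of the statistics outside $Z$ is unbounded on $\mathcal A$.
\item Otherwise, compute a bound $B$ on this minimum. Make a call for each way of adding one statistic to $Z$ and at most $2B$ vertices, with modes, to $K$. Answer yes if one of these calls does.
\end{itemize}
All tests are effective in Presburger arithmetic. The algorithm terminates because $Z$ grows at each level.

Suppose that a valid simple graph contains $K$ and has zero statistics on $Z$. Then $\mathcal A\ne\emptyset$. In the third case, this graph has a statistic outside $Z$ that is at most $B$. Add to $K$ the vertices that this statistic counts, or the endpoints of the edges that it counts. The statistic becomes zero, and those in $Z$ stay zero. By induction, the algorithm answers yes.

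{\bf A positive answer gives a valid simple graph.}
If $Z$ contains all statistics, then all vertices lie in $K$ and the multigraph is simple. Otherwise, the minimum is unbounded on some linear component of $\mathcal A$. The sum of the periods of this component is positive on every statistic outside $Z$. Hence there is a constant $c$ such that, for every $N\ge1$, some $K$-solution has all these statistics in $[N,cN]$ and the others zero.

At each vertex outside $K$, split the half-edges into one bundle for the base vector of its linear set and one bundle for each period used. At most $|K|$ bundles at that vertex contain a half-edge toward $K$. Redistribute all other period bundles evenly among the outside vertices of the same mode. The mode at each end of each edge is unchanged, so we obtain a $K$-solution with the same statistics. There are $O(N)$ such bundles, and every mode that occurs outside $K$ occurs there at least $N$ times. So the degrees outside $K$ are now at most a constant $\Delta$ independent of $N$. Fix $N>\Delta(2\Delta+2)$.

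Let $xy$ be a loop or one of several parallel edges, where $x$ and $y$ have modes $\mu$ and $\nu$. Both endpoints lie outside $K$, so $e_{\mu\nu}\ge N$. By the choice of $N$, there is an edge $x'y'$ outside $K$, with modes $\mu$ and $\nu$, whose endpoints are neither equal nor adjacent to $x$ or $y$. Replace $xy$ and $x'y'$ by $xy'$ and $x'y$. This preserves validity, degrees and statistics. It strictly decreases the number of edges minus the number of adjacent pairs of distinct vertices. Repeating the step yields a valid simple graph.\qed

\end{document}
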